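# On Traps and Classification Thresholds for Deep Graph Attention with Edge Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph attention weights each edge by the exponential of a score. When the score is a linear function of Gaussian edge features, a few edges can be so heavy that their endpoints attend almost only to each other. We ask whether stacking layers repairs these nodes before it erases the difference between the classes. For the contextual stochastic block model we find a sharp threshold on the distance between the means of the edge features, explicit in the degree and in the scale of the score. Above the threshold, some depth classifies every node correctly even when the signal-to-noise ratio of the node features tends to zero, and we determine how the required ratio falls with depth. Below the threshold, no depth improves on the raw node features by more than a constant factor. For a fixed score, edge features of constant quality and polylogarithmic degree, every depth fails however clean the node features are.

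## 1 Introduction

Many datasets attach attributes to the edges of a graph as well as to its nodes. Graph attention [20] is a standard way to use them. It scores each edge, applies a softmax over each neighborhood, and averages the node features with the resulting coefficients. A deep model repeats this operation.

### 1.1 Motivation and goals

Fountoulakis, He, Lattanzi, Perozzi, Tsitsulin and Yang [10] analyzed one such layer on the contextual stochastic block model (CSBM) with Gaussian edge features. For noisy edge features, they showed that at all but $o(n)$ nodes most attention coefficients are uniform up to a constant.

Perfect classification, however, concerns every node. We therefore ask: *what happens at the exceptional nodes, and can more layers correct them?*

The most extreme exceptions come in pairs. An edge with an unusually large score takes nearly all the attention of both endpoints, so the two nodes exchange features at every layer and average nothing. We call such an edge a *trap*. A trap leaks slowly, and enough layers will empty it. The same layers also mix the two classes. Our goal is to determine which happens first.

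### 1.2 Contributions

We study the linear score of [10] at arbitrary depth. Let $D$ be the average degree, $\beta$ the standard deviation of the noise in the score, and $\kappa$ and $m$ the signal-to-noise ratios of the edge and node features.

1. *A sharp threshold between clean and noisy edge features.* We give an explicit critical value $\kappa_*(n,D,\beta)$. For fixed $\beta$ and polylogarithmic degree it is $(1+o(1))\sqrt{\frac12\log n}$. For fixed $\beta$ and $\kappa$ it becomes a critical degree $\exp((\beta+o(1))\sqrt{2\log n})$.
2. *The effect of depth for clean edge features.* While traps persist, we find the threshold on $m$ with its exact constant. As a function of the logarithm of the depth, it follows an arc of a circle.
3. *Perfect node classification at the optimal rate.* Between the depth at which the traps empty and the depth at which the classes mix, polynomially small $m$ suffices. For fixed $\beta$ the success probability is $\Phi(m\sqrt{n/2})^2+o(1)$. The order $n^{-1/2}$ is optimal.
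4. *Failure at every depth for noisy edge features.* Below $\kappa_*$, every depth needs $m=\Omega(\sqrt{\log n})$. For fixed $\beta,\kappa$ and polylogarithmic degree, no value of $m$ is enough.

## 2 Relevant Work

The closest work is [10]. It treats one layer, for $\kappa=O(1)$ and for $\kappa=\omega(\sqrt{\log n})$. Its positive proofs take $\beta=0$ or $\beta=o(1/\sqrt{\log n})$, which excludes traps. The score in its main text and experiments has fixed $\beta$.

For the CSBM [8] without edge features, one convolution is analyzed in [1] and one attention layer in [11]. Ma et al. [15] build a multi-layer attention network that succeeds for $m=\omega(n^{-1/3}\sqrt{\log n})$. Corrected graph convolutions reach order $\sqrt{\log n/n}$ [21]. The effect of a learnable temperature on a node-level signal-to-noise ratio is studied in [16]. The competition between denoising and mixing is quantified for convolutions in [14, 23], and [22] proves that attention eventually oversmooths on a fixed graph. We know of no earlier sharp threshold on the edge features for deep attention.

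A softmax of Gaussian scores is an instance of the random energy model [7]. This connection is used in [5, 12] to locate the scale at which a typical row of an attention matrix concentrates. Our quantity $u$ below is the free energy of that model. Our threshold depends on the worst rows, and it matters well before typical rows concentrate.

Trapping by heavy edges is well known for random walks among random conductances [2, 3, 6], and is related to Bouchaud's trap model [4]. Eigenvector localization in a conductance model is studied in [9]. We borrow three standard ideas: the sup-norm bound for the inverse Laplacian of an expander [13], resistance bounds for transition probabilities (see [17]), and Stampacchia's truncation method [18].

## 3 Preliminaries

### 3.1 The contextual stochastic block model with random edge features

The labels $y_i\in\{\pm1\}$, $i\in[n]$, are independent and uniform, and define classes $C_+$ and $C_-$. Each pair of distinct nodes is an edge independently, with probability $p$ within a class (an intra-edge) and $q$ between classes (an inter-edge). We write $N_i$ for the set of neighbors of $i$.

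Given the labels and edges, all features are independent. Row $i$ of the node feature matrix $X$ has law $N(y_i\mu,\sigma^2I)$. Each undirected edge carries one feature vector $E_{ij}=E_{ji}\sim N(y_iy_j\nu,\zeta^2I)$. Here $\sigma,\zeta>0$.

### 3.2 Assumptions

All parameters may depend on $n$, except for a fixed, arbitrarily small $\varepsilon\in(0,1)$. As in [10], we assume $p,q=\Omega(\log^2n/n)$. We also assume $p=\Theta(q)$. Put
$$D=\frac{n(p+q)}2,\qquad \ell=\sqrt{2\log(nD)},\qquad r=\sqrt{2\log D}.$$
Note that $2\log n\le\ell^2\le4\log n$. We write $\Phi$ for the standard normal distribution function, and "whp" for "with probability $1-o(1)$".

### 3.3 Graph attention

The score is $\Psi(E_{ij})=s^TE_{ij}$, where $s\ne0$ is deterministic and $s^T\nu\ge0$. Put $\beta=\zeta\|s\|$ and $\kappa=s^T\nu/\beta$. When $s$ is parallel to $\nu$, we have $\kappa=\|\nu\|/\zeta$. Then $\Psi(E_{ij})=\beta(\kappa y_iy_j+Z_{ij})$ with independent standard normal $Z_{ij}$. The attention matrix $\Gamma$ has entries
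$$\gamma_{ij}=\frac{\exp\Psi(E_{ij})}{\sum_{k\in N_i}\exp\Psi(E_{ik})}=\frac{c_{ij}}{c_i},\qquad
c_{ij}=\begin{cases}e^{\beta Z_{ij}}&\text{on intra-edges,}\\ e^{\beta(Z_{ij}-2\kappa)}&\text{on inter-edges.}\end{cases}$$
Here $c_i=\sum_jc_{ij}$, and $\gamma_{ij}=c_{ij}=0$ on non-edges. Thus $\Gamma$ describes a reversible random walk with stationary law $\pi_i=c_i/V$, where $V=\sum_ic_i$. We assume
$$\frac{\beta\ell}{\log\log n}\to\infty,\qquad\beta\le(1-\varepsilon)\ell,\qquad\frac pq\,e^{2\beta\kappa}\ge1+\varepsilon .$$
Every fixed $\beta>0$ satisfies the first two conditions. The third says that intra-edges carry more weight on average.

For a deterministic depth $L=L(n)\ge1$ and a deterministic unit vector $w$, the output is
$$h=\Gamma^Lx,\qquad x=Xw/\sigma=my+g,\qquad m=w^T\mu/\sigma,\qquad g\sim N(0,I_n).$$
Linear maps between layers can be absorbed into $w$. We have $|m|\le\|\mu\|/\sigma$, and $w=\mu/\|\mu\|$ gives $m=\|\mu\|/\sigma$.

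Classification is *perfect* if $y_ih_i>0$ for all $i$. Attention *succeeds* if this event has probability $1-o(1)$, and *fails* if it has probability $o(1)$. Without the graph, success requires $m\ge(1-o(1))\sqrt{2\log n}$.

## 4 Results

Define
$$u=\begin{cases}\dfrac\beta2+\dfrac{\log D}\beta&\beta\le r,\\ r&\beta>r,\end{cases}
\qquad T=e^{\beta(\ell-u)_+},\qquad M=e^{2\beta\kappa},\qquad a=\frac{\log L}\beta .$$
A typical node has total weight about $e^{\beta u}$, and the heaviest edge has weight about $e^{\beta\ell}$. So $T$ is roughly the depth needed to empty the deepest trap. The total weight of the intra-edges is of order $M$ times that of the inter-edges.

Our threshold is $\kappa_*=(\ell-u)/2$. We call the edge features
$$\textit{clean}\ \text{ if }\ 2\kappa\ge\ell-u+\varepsilon\ell,\qquad\textit{noisy}\ \text{ if }\ 2\kappa\le\ell-u-\varepsilon\ell .$$

**Theorem 1.** *Let $\varepsilon'=\varepsilon^2/300$.*

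1. *If the edge features are clean and $m\ge e^{-\varepsilon'\beta\ell}$, then attention succeeds at some depth.*
2. *If the edge features are noisy and $|m|\le\varepsilon'\ell$, then attention fails at every depth.*

The bound in part 1 tends to zero faster than any negative power of $\log n$. In particular, for every constant $m>0$, the existence of a successful depth has a sharp threshold at $\kappa_*$. Substituting the value of $u$ gives two special cases.

**Corollary 2.** *Fix $\beta>0$ and $\tau\in(0,1)$, and let $\varepsilon$ be small enough in terms of $\tau$.*

1. *Let $\log D=o(\sqrt{\log n})$. The edge features are clean if $\kappa\ge(1+\tau)\sqrt{\frac12\log n}$, and noisy if $\kappa\le(1-\tau)\sqrt{\frac12\log n}$.*
2. *Let $\kappa=O(1)$. The edge features are clean if $\log D\ge(1+\tau)\beta\sqrt{2\log n}$, and noisy if $\log D\le(1-\tau)\beta\sqrt{2\log n}$.*

Separating all intra-edges from all inter-edges by their scores requires $\kappa\ge(1-o(1))\ell$. The threshold $\kappa_*$ is at most half of this.

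Traps also occur in dense graphs. For constant $p,q$ and $\beta=b\sqrt{\log n}$ with fixed $b\le\sqrt2$,
$$\kappa_*=\Big(1-\frac b4-\frac1{2b}+o(1)\Big)\sqrt{\log n}.$$
This is positive once $b>2-\sqrt2$, whereas a typical row of $\Gamma$ concentrates only at $b=\sqrt2$.

### 4.1 Clean edge features

We first describe the coefficients of the whole network.

**Proposition 3.** *Suppose that the edge features are clean and $a\le2\kappa-\varepsilon\ell$. The following hold whp.*

1. *Every row of $\Gamma^L$ puts mass at most $e^{-\varepsilon\beta\ell/2}$ on the opposite class.*
2. *If also $a\ge(\ell-u)_++\varepsilon\ell$, then $\Gamma^L(i,j)=\pi_j(1+y_iy_j+o(1))$ uniformly in $i,j$.*

*Proof sketch.* We solve a Poisson equation within each class. This shows that, from any starting node, the walk changes class within $L$ steps with probability at most about $(L+T)/M$. Beyond depth $T$ only two eigenvalues survive, and part 1 identifies the second eigenvector.

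Now define
$$m_L=\sqrt{\big(\ell^2-(u+a)^2\big)_+}.$$

**Theorem 4.** *Suppose that the edge features are clean.*

1. *Let $a\le2\kappa-\varepsilon\ell$. Attention succeeds if $m\ge m_L+\varepsilon\ell$, and fails if $|m|\le m_L-\varepsilon\ell$.*
2. *Let $(\ell-u)_++\varepsilon\ell\le a\le2\kappa-\varepsilon\ell$. Attention succeeds if $m\ge n^{-\varepsilon^2/3}$. If $e^{\beta^2}=o(D)$, then for every $m\ge0$ the probability of perfect classification is $\Phi(m\sqrt{n/2})^2+o(1)$.*
3. *Let $a\ge2\kappa+\varepsilon\ell$ and $|m|\le n$. Then attention fails.*

*Proof sketch.* About $e^{m_L^2/2}$ traps hold the walk for more than $L$ steps. Their endpoints keep raw features, and the largest noise among them is about $m_L$. A resistance bound shows that the noise of all other nodes is averaged out. Part 2 follows from Proposition 3, and part 3 from a spectral gap.

*Discussion of Theorem 4.* Take fixed $\beta$ and polylogarithmic degree. Then polylogarithmically many layers still need $m\approx\sqrt{2\log n}$, however large $\kappa$ is. Just beyond depth $\exp((\beta+o(1))\sqrt{2\log n})$, the requirement drops to $m=\omega(n^{-1/2})$.

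No method that sees only the graph and its features improves on this order. Even if it knows $\mu$ and the partition, it names the two classes correctly with probability at most $\Phi(\sqrt n\|\mu\|/\sigma)$.

### 4.2 Noisy edge features

Traps rule out depths well below $T$, and oversmoothing rules out depths well above $T$. The main difficulty is at depths near $T$, where the last traps are emptying and the walk has not yet mixed. Put $\delta=\varepsilon/200$, and call an eigenvalue $\lambda$ of $\Gamma$ *slow* if $1-\lambda^2\le e^{2\delta\beta\ell}/T$.

**Proposition 5.** *Suppose that the edge features are noisy. Whp there is a set $S$ of at most $n^{\varepsilon/10}$ nodes with the following properties.*

1. *There are at most $|S|+2$ slow eigenvalues, counted with multiplicity.*
2. *Every eigenvector $\varphi$ with a slow eigenvalue and $\pi^T\varphi=0$ satisfies $\sum_jc_j|\varphi_j|\le3\sum_{j\in S}c_j|\varphi_j|$.*

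**Theorem 6.** *Suppose that the edge features are noisy.*

1. *If $a\le\ell-u-\delta\ell$ and $|m|\le\sqrt\delta\,\ell/2$, then attention fails.*
2. *If $a\ge\ell-u-\delta\ell$ and $|m|\le n^{\varepsilon/20}$, then attention fails.*
3. *If $\beta$ is fixed, $\kappa=O(1)$ and $\log D=o(\sqrt{\log n})$, then attention fails at every depth and for every $m$.*

*Proof sketch.* In part 1 a trapped node is misclassified. In part 2, Proposition 5 shows that the output is almost constant away from the traps. For the two classes to have opposite signs, this constant must be extremely close to zero. The noise released by shallower traps makes that unlikely. For part 3 we also find a node that copies its output from a trap in the opposite class.

*Discussion of Theorem 6.* Suppose $p\ge(1+\varepsilon)q$. Then one graph convolution succeeds for $m=\omega(\sqrt{\log n/D})$ [10, Theorem 4(1) and its proof]. In the setting of part 3, attention resembles convolution at all but $o(n)$ nodes. Yet it fails even when the raw features already classify every node.

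Above the critical degree the comparison can reverse. By Theorem 1 and Corollary 2, any constant $\kappa>0$ then suffices even for $p=q$, and the proof uses one layer. So the negative statement of [10, Theorem 4(2)] cannot hold uniformly as $q/p\to1$. Our proofs do not use it.

## 5 Conclusion

Depth repairs the exceptional nodes of graph attention when $\kappa$ exceeds $(\ell-u)/2$, and does not when $\kappa$ is smaller, up to a margin of $o(\sqrt{\log n})$. Read as a condition on $\beta$, this says how large a linear score can be for given data.

Our analysis uses one linear score in all layers and symmetric edge features. The classifier and the depth are chosen independently of the sample. We do not treat biases, activations, residual connections or the range $\beta\ge\ell$. The results are asymptotic, and we report no experiments.

## A Elementary results

**Conventions.** We condition on labels with $|C_\pm|=(1+o(1))n/2$. "The graph" means the labels, edges and edge features. It is independent of $g$. The letter $K$ denotes constants. Cases that depend on $n$ are handled along subsequences.

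We write $F\lesssim G$ if $F\le e^{o(\beta\ell)}G$, where the factor is deterministic and uniform over nodes and vectors. This factor absorbs powers of $\log n$, and it is itself $n^{o(1)}$.

Let $\alpha=e^{\beta u}$. By the definition of $u$,
$$\alpha=\max_{0\le z\le r}De^{-z^2/2+\beta z},\qquad D\le\alpha\le De^{\beta^2/2},\qquad u\ge r. \tag{1}$$
Let $Z_i^*=\max_{j\in N_i}Z_{ij}$. Split $c_i=c_i^\circ+b_i$ into its intra and inter parts. Put $V_\pm=\sum_{i\in C_\pm}c_i^\circ$ and $B=\sum_{i\in C_+}b_i=\sum_{i\in C_-}b_i$.

**Tools.** For $z\ge0$, the Gaussian tail $\bar\Phi=1-\Phi$ satisfies $\bar\Phi(z)=\Theta(e^{-z^2/2}/(1+z))$. We also use two concentration inequalities.

- *Chernoff.* A sum $Y$ of independent $[0,1]$-valued variables satisfies $P(|Y-\mathbb EY|\ge t)\le2e^{-t^2/(2\mathbb EY+t)}$.
- *Matrix Bernstein* [19]. Let $Y_k$ be independent centered symmetric $n\times n$ matrices with $\|Y_k\|\le1$, and let $v=\|\sum\mathbb EY_k^2\|$. Then $P(\|\sum Y_k\|\ge t)\le2ne^{-t^2/(2v+2t/3)}$.

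For deterministic $z\ge0$, Chernoff's bound gives two facts.

**(F1)** With probability $1-O(n^{-2})$, every node has at most $K(De^{-z^2/2}+\log n)$ edges with $Z_{ij}\ge z$, and at most $KD$ edges in total.

**(F2)** Let $z\le(1-\tau)\ell$ for a fixed $\tau>0$. Whp the number of edges inside $C_+$ with $Z_{ij}\ge z$ is at least half its mean, and hence $\gtrsim e^{(\ell^2-z^2)/2}$. The same holds for inter-edges.

**Lemma A.1 (Weights).** *The following hold whp.*

1. *All $|Z_{ij}|$ and all $|g_i|$ are at most $\ell$.*
2. *For all $i$ and all $z\le\ell$,*
$$\sum_{j\in N_i}e^{\beta Z_{ij}}\mathbf 1\{Z_{ij}\le z\}\lesssim e^{\beta\max(u,z)}.$$
*In particular, $c_i\lesssim e^{\beta\max(u,Z_i^*)}\le\alpha T$ and $b_i\lesssim\alpha T/M$.*
3. *$V$ and $V_\pm$ are $\Theta(e^{(\ell^2+\beta^2)/2})$, and $B=\Theta(V/M)$. Moreover, $\pi^Ty=o(1)$ and $\max_i\pi_i\lesssim n^{-\varepsilon^2}$.*

*Proof.* Part 1 is a union bound, since $nD\bar\Phi(\ell)=O(1/\ell)$.

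For part 2, edges with $Z_{ij}<0$ contribute at most $KD\le K\alpha$. Sort the others into bins $[v,v+1/\beta)$ with $v\in\beta^{-1}\mathbb Z\cap[0,\ell]$, and apply (F1) at these $O(\log n)$ levels. A bin with $v\le z$ contributes at most $K(De^{-v^2/2}+\log n)e^{\beta v}$. The term $De^{-v^2/2+\beta v}$ is at most $\alpha$ if $v\le r$, and at most $e^{\beta z}$ otherwise. Summing over the bins gives the bound.

For part 3, sum $e^{\beta Z_{ij}}\mathbf 1\{Z_{ij}\le\ell\}$ over the edges inside one class, or over the inter-edges. The mean is $\Theta(nDe^{\beta^2/2}\Phi(\ell-\beta))$, and $\Phi(\ell-\beta)\to1$. The variance is at most $e^{\beta\ell}$ times the mean. So the variance divided by the squared mean is $O(e^{-(\ell-\beta)^2/2})=O(n^{-\varepsilon^2})$. By Chebyshev's inequality and part 1,
$$V_\pm=(1+o(1))\tfrac14n^2pe^{\beta^2/2},\qquad B=(1+o(1))\tfrac14n^2qe^{\beta^2/2}/M .$$
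Now use $V=V_++V_-+2B$ and $\pi^Ty=(V_+-V_-)/V$. Finally, $\pi_i\lesssim\max(\alpha,e^{\beta\ell})/V$, where $\alpha/V=O(1/n)$ and $e^{\beta\ell}/V=O(n^{-\varepsilon^2})$. ∎

Write $\langle f,f'\rangle_c=\sum_ic_if_if_i'$, with norm $\|\cdot\|_c$. The matrix $\Gamma$ is self-adjoint for this inner product. Traps produce eigenvalues near $-1$ as well as near $1$, so we use the two-step energy
$$\mathcal D(f)=\langle f,(I-\Gamma^2)f\rangle_c=\sum_{i,j}c_{ij}\big(f_i-(\Gamma f)_j\big)^2 .$$
Let $\bar f_\pm$ be the unweighted mean of $f$ on $C_\pm$. Define
$$z_1=\min(\beta,u+2\kappa),\qquad\alpha'=\exp\big(\tfrac12(\ell^2-z_1^2)+\beta(z_1-2\kappa)\big).$$
Lemma A.1 gives
$$V/\alpha'\lesssim Me^{(\beta-z_1)^2/2}. \tag{2}$$

**Lemma A.2 (Poincaré inequalities).** *We have $\alpha'\le n\alpha$. Whp $c_i^\circ\gtrsim\alpha$ for all $i$, and for each class and all $f,f'\in\mathbb R^n$,*
$$\sum_{i,j\in C_\pm}c_{ij}(f_i-f'_j)^2\gtrsim\alpha\sum_{i\in C_\pm}\big[(f_i-\bar f_\pm)^2+(f'_i-\bar f_\pm)^2\big]. \tag{3}$$
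*Moreover,*
$$\mathcal D(f)\gtrsim\alpha\sum_i(f_i-\bar f_{y_i})^2+\alpha'(\bar f_+-\bar f_-)^2 . \tag{4}$$

*Proof.* Define $r_0\in[0,r]$ by $D\bar\Phi(r_0)=\log^{3/2}n$, and put $z_0=\min(\beta,r_0)$. Inside a class $C$, the edges with $Z_{ij}\ge z_0$ form an Erdős–Rényi graph with edge probability $p'=p\bar\Phi(z_0)$. Let $A'$ be its adjacency matrix, and let $k=|C|p'=\Omega(\log^{3/2}n)$.

By the two concentration inequalities, whp all its degrees are $(1+o(1))k$ and $\|A'-p'\mathbf 1\mathbf 1^T\|=O(\sqrt{k\log n})=o(k)$. Subtract the mean of $f$ on $C$ from both $f$ and $f'$. Expanding the square then gives
$$\sum_{i,j\in C}A'_{ij}(f_i-f'_j)^2\ge(1-o(1))\,k\sum_{i\in C}(f_i^2+f_i'^2).$$

Each of these edges has weight at least $e^{\beta z_0}$. So (3) and the bound on $c_i^\circ$ follow once $ke^{\beta z_0}\gtrsim\alpha$. The maximum in (1) is attained at $\min(\beta,r)$, and the exponent there has derivative at most $\beta$ on $[0,r]$. Also
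$$0\le\min(\beta,r)-z_0\le r-r_0\le\sqrt{r^2-r_0^2}=O(\sqrt{\log\log n})=o(\ell).$$
Hence $ke^{\beta z_0}\gtrsim De^{-z_0^2/2+\beta z_0}\gtrsim\alpha$.

Taking $f'=\Gamma f$ in (3) gives the first term of (4). For the second term, let $H$ be the set of inter-edges with $Z_{ij}\ge z_1$. Each has weight at least $c'=e^{\beta(z_1-2\kappa)}$, and $c'\le\alpha$. We also have $De^{-z_1^2/2}c'\le\alpha$. This follows from (1) if $z_1\le r$, and from $De^{-z_1^2/2}\le1$ otherwise. It proves $\alpha'\le n\alpha$.

By (F1), $c'$ times the maximum degree of $H$ is $\lesssim\alpha$. By (F2), $c'|H|\gtrsim\alpha'$. For an edge of $H$ with $i\in C_+$ and $j\in C_-$,
$$(\bar f_+-\bar f_-)^2\le3\big[(\bar f_+-f_i)^2+(f_i-f'_j)^2+(f'_j-\bar f_-)^2\big].$$
Multiply by $c'$ and sum over $H$. The middle terms sum to at most $\mathcal D(f)$. By (3), the others sum to $\lesssim\mathcal D(f)$. ∎

**Lemma A.3 (Traps).** *Fix $\tau>0$, and let $r+\tau\ell\le z'<z\le(1-\tau)\ell$. Whp there are $\gtrsim e^{(\ell^2-z^2)/2}$ disjoint edges inside $C_+$ that have $Z_{ij}\ge z$ and whose adjacent edges all have $Z\le z'$. At each step, the walk leaves such an edge with probability $\lesssim e^{\beta(\max(u,z')-z)}$.*

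*Proof.* Count the edges with $Z_{ij}\ge z$ by (F2). Given one of them, some adjacent edge has $Z>z'$ with probability at most $KDe^{-z'^2/2}\le Ke^{-\tau^2\ell^2/2}=o(1)$. By Markov's inequality, whp this happens for a vanishing fraction of them. The rest are disjoint because $z'<z$. The last claim follows from Lemma A.1(2). ∎

**Lemma A.4 (A trapped node is misclassified).** *Fix $\tau>0$. For every $\kappa$, attention fails if $|m|\le m_L-\tau\ell$.*

*Proof.* Put $z'=u+\tau'\ell$ and $z=u+a+2\tau'\ell$. Since $m_L\ge\tau\ell$, we can choose the constant $\tau'>0$ so small that $z\le(1-\tau')\ell$ and $\sqrt{\ell^2-z^2}\ge|m|+\tau\ell/2$.

The walk leaves a trap from Lemma A.3 within $L$ steps with probability $\lesssim e^{-\tau'\beta\ell}$. Choose one endpoint $i$ of each trap. Let $i^*$ be $i$ for even $L$, and the other endpoint for odd $L$. Since $\|x\|_\infty\le2\ell$, we get $h_i=m+g_{i^*}+o(1)$.

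Given the graph, the $g_{i^*}$ are independent standard normals. Their minimum is whp at most $-\sqrt{\ell^2-z^2}+o(\ell)$. So $h_i<0$ for some $i\in C_+$. ∎

## B Proofs for clean edge features

Let $\Gamma_0$ be the walk that uses only intra-edges, so $\Gamma_0(i,j)=c_{ij}/c_i^\circ$ when $y_i=y_j$.

**Proof of Proposition 3.** *Part 1.* We work on $C_+$, the other class being identical. The walk $\Gamma$, killed when it first uses an inter-edge, has kernel $Q\le\Gamma_0$ entrywise. Put $v_j=b_j/c_j^\circ$. The probability of being killed within $L$ steps from $i$ is at most $\sum_{t<L}(\Gamma_0^tv)_i$.

The matrix $\Lambda=\operatorname{diag}(c^\circ)(I-\Gamma_0)$ is a symmetric graph Laplacian. By (3) with $f'=f$, its spectral gap satisfies $\lambda_\Lambda\gtrsim\alpha$. The vector $\xi=b-(B/V_+)c^\circ$ sums to zero on $C_+$, and $\|\xi\|_\infty\lesssim\alpha T/M$ by Lemma A.1. Since $e^{-t\Lambda}$ is a stochastic matrix,
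$$\|e^{-t\Lambda}\xi\|_\infty\le\min\big(1,\sqrt n\,e^{-t\lambda_\Lambda}\big)\|\xi\|_\infty .$$
Therefore $\psi=\int_0^\infty e^{-t\Lambda}\xi\,dt$ satisfies $\Lambda\psi=\xi$ and
$$\|\psi\|_\infty\le(1+\log n)\|\xi\|_\infty/\lambda_\Lambda\lesssim T/M.$$
The equation $\Lambda\psi=\xi$ says that $v=(B/V_+)\mathbf 1+(I-\Gamma_0)\psi$. The sum now telescopes:
$$\sum_{t<L}(\Gamma_0^tv)_i=\frac{LB}{V_+}+\psi_i-(\Gamma_0^L\psi)_i\lesssim\frac{L+T}M\le2e^{-\varepsilon\beta\ell}.$$
The last step uses both hypotheses and $L\ge1$. Both $\Gamma^L(i,\cdot)$ and $\Gamma_0^L(i,\cdot)$ dominate $Q^L(i,\cdot)$. Hence
$$\max_i\sum_j|\Gamma^L(i,j)-\Gamma_0^L(i,j)|\le e^{-\varepsilon\beta\ell/2}, \tag{5}$$
which proves part 1.

*Part 2.* If $\bar f_+=\bar f_-=0$, then (4) and $c_i\lesssim\alpha T$ give $\mathcal D(f)\gtrsim\|f\|_c^2/T$. By the min–max principle, all but two eigenvalues satisfy $1-\lambda^2\gtrsim1/T$. Since $L\ge Te^{\varepsilon\beta\ell}$, these eigenvalues have $|\lambda|^L\le e^{-L(1-\lambda^2)/2}=n^{-\omega(1)}$.

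Also $\pi_i\gtrsim\alpha/V$, so $\min_i\pi_i\ge n^{-5}$. The spectral decomposition gives
$$\Gamma^L(i,j)=\pi_j\big(1+\lambda^L\varphi_i\varphi_j+O(n^{-\omega(1)})\big) \tag{6}$$
for an eigenpair $(\lambda,\varphi)$ with $\varphi$ of unit norm in $L^2(\pi)$.

Apply (6) to $y$. By (5) and $\pi^Ty=o(1)$, we obtain $\lambda^L\langle\varphi,y\rangle_\pi\,\varphi=y+o(1)$ uniformly. Taking norms shows that the scalar multiplying $\varphi$ has absolute value $1+o(1)$. After choosing the sign of $\varphi$, we get $\varphi=y+o(1)$ uniformly, and then $\lambda^L=1-o(1)$. ∎

**Proof of Theorem 4.** *Part 1.* The failure statement is Lemma A.4. For success, note that $\Gamma_0^Ly=y$. By (5), it suffices to prove $\|\Gamma_0^Lg\|_\infty\le m_L+\varepsilon\ell/2$ whp.

Work on one class. Let $(\lambda_k,\varphi_k)$ be the nonconstant eigenpairs of $\Gamma_0$, orthonormal for the weights $c^\circ$. A vector $f$ in their span has weighted mean zero. Hence
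$$f_i^2\le\max_j(f_i-f_j)^2\le2\sum_j(f_j-\bar f)^2.$$
Together with (3) for $f'=\Gamma_0f$, this gives
$$\sum_k\frac{\varphi_k(i)^2}{1-\lambda_k^2}=\sup_f\frac{f_i^2}{\langle f,(I-\Gamma_0^2)f\rangle_{c^\circ}}\lesssim\frac1\alpha .$$
We have $|\lambda|^L\le1/(L(1-\lambda^2))$ for $|\lambda|<1$. The spectral decomposition and Cauchy–Schwarz therefore yield
$$\Gamma_0^L(i,j)\lesssim c_j\Big(\frac1V+\frac1{\alpha L}\Big). \tag{7}$$

Fix a small $\tau>0$. Put $z=u+a-2\tau\ell$ and $U=\{j:Z_j^*\ge z\}$. We claim that $\Gamma_0^L(i,j)=o(1)$ uniformly over all $i$ and all $j\notin U$.

- If $a\ge\tau\ell$, then $c_j\lesssim e^{\beta\max(u,z)}\le\alpha Le^{-\tau\beta\ell}$. The claim follows from (7) and Lemma A.1(3).
- If $a<\tau\ell$, then $\Gamma_0^L(i,j)\le\max_k\Gamma_0(k,j)\lesssim e^{\beta z}/\alpha\le e^{-\tau\beta\ell}$.

Given the graph, $\sum_{j\notin U}\Gamma_0^L(i,j)g_j$ is therefore Gaussian with variance $o(1)$. Whp it is $o(\ell)$ for all $i$.

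The nodes of $U$ contribute at most $\max_{j\in U}|g_j|$. Since $\mathbb E|U|\le Ke^{(\ell^2-z_+^2)/2}$, a union bound shows that whp this maximum is at most
$$\sqrt{(\ell^2-z_+^2)_+}+\tau\ell\le m_L+(2\sqrt\tau+\tau)\ell .$$
Taking $\tau$ small proves part 1.

*Part 2.* Let $G_\pm=2\sum_{j\in C_\pm}\pi_jg_j$. Given the graph, these are independent Gaussians. Also $\langle\varphi-y,g\rangle_\pi$ is Gaussian with variance $o(\|\pi\|_2^2)$. Applying (6) to $x$ gives, whp and uniformly in $i$,
$$h_i=my_i+G_{y_i}+o(m+\|\pi\|_2).$$
Since $\|\pi\|_2^2\le\max_i\pi_i\lesssim n^{-\varepsilon^2}$, the first claim follows.

Now suppose $e^{\beta^2}=o(D)$. Each $c_i$ has mean $(1+o(1))\bar c$, where $\bar c=\frac n2e^{\beta^2/2}(p+q/M)$. Its variance is $O(De^{2\beta^2})=o(\bar c^2)$. So whp $\sum_i(c_i-\bar c)^2=o(n\bar c^2)$, and both $G_\pm$ have variance $(2+o(1))/n$. The probability of perfect classification is
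$$P(G_+>-m,\ G_-<m)+o(1)=\Phi(m\sqrt{n/2})^2+o(1).$$

*Part 3.* Clean edge features have $z_1=\beta$ and $T\le M$. For $\pi^Tf=0$, (2) and (4) give
$$\|f\|_c^2\le\sum_ic_i(f_i-\bar f_+)^2\lesssim(T+V/\alpha')\,\mathcal D(f)\lesssim M\,\mathcal D(f).$$
So every nontrivial eigenvalue has $1-\lambda^2\gtrsim1/M$. For $L\ge Me^{\varepsilon\beta\ell}$, it follows that $\max_i|h_i-\pi^Tx|=n^{-\omega(1)}$.

Given the graph, $\pi^Tx$ is Gaussian with variance at least $1/n$. Whp $|\pi^Tx|\ge1/n$, and then all outputs have the same sign. ∎

**Proof of Theorem 1, part 1.** Suppose first that $2\kappa\ge\varepsilon\ell/2$. Then $2\kappa\ge(\ell-u)_++\varepsilon\ell/2$. Take $L=\lceil Te^{\varepsilon\beta\ell/4}\rceil$ and apply Theorem 4(2) with $\varepsilon/5$ in place of $\varepsilon$. This suffices because $e^{-\varepsilon'\beta\ell}\ge n^{-\varepsilon^2/75}$.

Otherwise $u\ge\ell+\varepsilon\ell/2>r$, so $\alpha=De^{\beta^2/2}$. Take $L=1$. The variables $e^{\beta Z_{ij}}\mathbf 1\{Z_{ij}\le\ell\}$ are at most $\alpha e^{-\varepsilon\beta\ell/2}$. Chernoff's bound gives, whp for all $i$,
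$$c_i^\circ=(1+o(1))\tfrac12npe^{\beta^2/2},\qquad b_i=(1+o(1))\tfrac12nqe^{\beta^2/2}/M .$$
Since $pM/q\ge1+\varepsilon$, we get $y_i(\Gamma y)_i=(c_i^\circ-b_i)/c_i\ge\varepsilon/4$. Also $\sum_j\gamma_{ij}^2\le\max_j\gamma_{ij}\lesssim e^{-\varepsilon\beta\ell/2}$. So whp $\|\Gamma g\|_\infty\lesssim e^{-\varepsilon\beta\ell/4}$, which makes it $o(m)$. ∎

## C Proofs for noisy edge features

In this section $u\le(1-\varepsilon)\ell$ and $T=e^{\beta(\ell-u)}$. We first note that
$$V/\alpha'\lesssim Te^{-\varepsilon\beta\ell}. \tag{8}$$
If $z_1=\beta$, this follows from (2) and the definition of noisy edge features. Otherwise $z_1=u+2\kappa<\beta$, and the logarithm of the right side of (2) is at most
$$2\beta\kappa+\beta(\beta-z_1)=\beta(\beta-u)\le\beta(\ell-u-\varepsilon\ell).$$

For fixed $0<t\le\varepsilon$, let $S_t=\{j:Z_j^*\ge(1-t)\ell\}$. Lemma A.1 and Markov's inequality give, whp,
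$$c_j\lesssim e^{(1-t)\beta\ell}\ \text{ for }j\notin S_t,\qquad|S_t|\lesssim e^{(1-(1-t)^2)\ell^2/2}\le e^{t\ell^2}. \tag{9}$$
Write
$$c(S)=\sum_{j\in S}c_j,\qquad\|f\|_1=\sum_jc_j|f_j|,\qquad J(f)=\|(I-\Gamma^2)f\|_1.$$

**Lemma C.1 (Flatness away from the traps).** *Fix $0<t\le\varepsilon$. Whp the following holds for every $f\in\mathbb R^n$. Let $\theta_\pm$ be medians of $f$ on $C_\pm$, and let $\theta$ lie between them. Then*
$$\sum_{j\notin S_t}c_j|f_j-\theta|\lesssim Te^{-t\beta\ell}J(f).$$

*Proof.* Write $J=J(f)$. By reversibility,
$$\langle f',(I-\Gamma^2)f\rangle_c=\frac12\sum_{i,k}c_i\Gamma^2(i,k)(f'_i-f'_k)(f_i-f_k).$$
For $v>0$ and $\theta_0\in\mathbb R$, let $\tilde f=\min((f-\theta_0)_+,v)$. This is a nondecreasing 1-Lipschitz function of $f$, so
$$\mathcal D(\tilde f)\le\langle\tilde f,(I-\Gamma^2)f\rangle_c\le vJ. \tag{10}$$

First take $\theta_0=\theta_+$. Then $\tilde f$ vanishes on at least half of $C_+$. Its squared deviations from its mean on $C_+$ therefore sum to at least $\frac12\sum_{j\in C_+}\tilde f_j^2$. By (4) and (10),
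$$\#\{j\in C_+:f_j-\theta_+\ge v\}\lesssim\frac J{\alpha v}.$$
So the $k$-th largest value of $(f_j-\theta_+)_+$ on $C_+$ is $\lesssim J/(\alpha k)$. Sum over $k$, and repeat the argument for $-f$ and for $C_-$. We obtain
$$\sum_j|f_j-\theta_{y_j}|\lesssim J/\alpha . \tag{11}$$

Next suppose $\theta_+>\theta_-$, the opposite case being symmetric. Take $\theta_0=\theta_-$ and $v=\theta_+-\theta_-$. Then $\tilde f=v$ on at least half of $C_+$, and $\tilde f=0$ on at least half of $C_-$. Let $e_\pm$ be the class means of $\tilde f$. By (4) and $\alpha'\le n\alpha$,
$$\mathcal D(\tilde f)\gtrsim n\alpha(v-e_+)^2+n\alpha e_-^2+\alpha'(e_+-e_-)^2\gtrsim\alpha'v^2 .$$
Together with (10), this gives $|\theta_+-\theta_-|\lesssim J/\alpha'$. Combining this with (9) and (11),
$$\sum_{j\notin S_t}c_j|f_j-\theta|\lesssim\Big(\frac{e^{(1-t)\beta\ell}}\alpha+\frac V{\alpha'}\Big)J.$$
The lemma follows from (8). ∎

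**Proof of Proposition 5.** Let $\eta=e^{2\delta\beta\ell}/T$ and $S=S_{3\delta}$. By (9), $|S|\lesssim n^{12\delta}$, so $|S|\le n^{\varepsilon/10}$.

Suppose $f$ vanishes on $S$ and $\bar f_+=\bar f_-=0$. Then (4) and (9) give $\mathcal D(f)\gtrsim\eta e^{\delta\beta\ell}\|f\|_c^2$. These vectors form a subspace of codimension at most $|S|+2$. The min–max principle gives part 1.

For part 2, note that $J(\varphi)\le\eta\|\varphi\|_1$. Lemma C.1 with $t=3\delta$ gives a number $\theta$ such that
$$\sum_{j\notin S}c_j|\varphi_j-\theta|=o(\|\varphi\|_1).$$
Since $\sum_jc_j\varphi_j=0$, it follows that $|\theta|\,c(S^c)\le\sum_{j\in S}c_j|\varphi_j|+o(\|\varphi\|_1)$. Hence $\|\varphi\|_1\le2\sum_{j\in S}c_j|\varphi_j|+o(\|\varphi\|_1)$, which proves part 2. ∎

**Proof of Theorem 6, part 1.** Here $u+a\le(1-\delta)\ell$, so $m_L\ge\sqrt\delta\,\ell$. Apply Lemma A.4. ∎

**Proof of Theorem 6, part 2.** We show that perfect classification forces a certain Gaussian variable to be much smaller than its standard deviation.

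*Step 1: the output is almost constant.* Expand $x-(\pi^Tx)\mathbf 1$ in eigenvectors that are orthonormal for $\langle\cdot,\cdot\rangle_c$ and orthogonal to $\mathbf 1$. We have $L\eta\ge e^{\delta\beta\ell}$. So the eigenvalues that are not slow contribute at most $n^{-\omega(1)}\|x\|_\infty$ to both quantities in (12) below.

For a slow eigenvector, Proposition 5 and Cauchy–Schwarz give $\|\varphi\|_1^2\le9c(S)\lesssim|S|e^{\beta\ell}$. Also $|\langle x,\varphi\rangle_c|\le\|x\|_\infty\|\varphi\|_1$ and $J(\varphi)\le\eta\|\varphi\|_1$. There are at most $|S|+2$ such eigenvectors, and $|S|\lesssim e^{3\delta\ell^2}$. Therefore, whp and for any $m$,
$$\|h-(\pi^Tx)\mathbf 1\|_1\lesssim R,\qquad J(h)\lesssim\eta R,\qquad\text{where }R=e^{6\delta\ell^2+\beta\ell}(|m|+\ell). \tag{12}$$

*Step 2: a necessary condition.* Put $t=\varepsilon/2$, $z=(1-t)\ell$ and $Y=\sum_{j\notin S_t}c_jh_j$. If classification is perfect, then $0$ lies between the class medians of $h$. Lemma C.1, (12) and $\beta\le\ell$ then give
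$$|Y|\lesssim Te^{-t\beta\ell}\eta R\le e^{\beta z+8\delta\ell^2}(|m|+\ell). \tag{13}$$

*Step 3: the variance of $Y$.* We have $Y=\rho^Tx$, where $\rho_k=\sum_{j\notin S_t}c_j\Gamma^L(j,k)$. Given the graph, $Y$ is Gaussian with standard deviation $\|\rho\|_2$.

By stationarity, $\rho_k\le c_k$ and $\sum_k(c_k-\rho_k)=c(S_t)$. Put $t'=9\varepsilon/16$ and $z'=(1-t')\ell$. Cauchy–Schwarz on $S_{t'}$ gives
$$\|\rho\|_2\ge\frac{c(S_{t'})-c(S_t)}{\sqrt{|S_{t'}|}} . \tag{14}$$

Let $F(v)=(\ell^2-v^2)/2+\beta v$. By (F2), $c(S_{t'})\gtrsim e^{F(z')}$. Since $z\ge u$, Lemma A.1(2) gives
$$c(S_t)\lesssim\sum_i\sum_{j\in N_i}e^{\beta Z_{ij}}\mathbf 1\{Z_{ij}\ge z\}.$$
Since $z\ge\beta$, this sum has mean at most $KnDe^{\beta^2/2}\bar\Phi(z-\beta)\le Ke^{F(z)}$. So whp $c(S_t)\lesssim e^{F(z)}$. Moreover,
$$F(z')-F(z)\ge(z-z')(z'-\beta)\ge7\varepsilon^2\ell^2/256,$$
and hence $c(S_t)=o(c(S_{t'}))$. Now (9), (14) and $\ell^2-z'^2\ge t'\ell^2$ give
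$$\|\rho\|_2\gtrsim e^{(\ell^2-z'^2)/4+\beta z'}\ge e^{\beta z+(t'/4-(t'-t))\ell^2}=e^{\beta z+5\varepsilon\ell^2/64}.$$

By the bound on the Gaussian density, the conditional probability of (13) is
$$\lesssim e^{-(5/64-1/25)\varepsilon\ell^2}(|m|+\ell)\le n^{-0.07\varepsilon}(|m|+\ell).$$
This tends to zero polynomially when $|m|\le n^{\varepsilon/20}$. ∎

**Proof of Theorem 1, part 2.** Combine parts 1 and 2 of Theorem 6, noting that $\varepsilon'\le\sqrt\delta/2$. ∎

**Proof of Theorem 6, part 3.** Now $u=o(\ell)$, $r=o(\ell)$ and $\ell^2=(2+o(1))\log n$.

*Case 1: $a\ge\ell-u-\delta\ell$.* If classification is perfect, then $|h_i-\pi^Tx|\ge|\pi^Tx|$ throughout one class. Each class has $\pi$-mass $1/2+o(1)$. Since $V\ge n$ and $12\delta\le0.06$, (12) gives
$$|\pi^Tx|\le n^{-0.9}(|m|+\ell). \tag{15}$$
Given the graph, $\pi^Tx$ is Gaussian with variance at least $1/n$. So (15) has probability $o(1)$ when $|m|\le n^{0.1}$.

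For $|m|>n^{0.1}$ we use the randomness of the labels. Let $\Delta=|C_+|-|C_-|$. Since $D\to\infty$, whp $|\Delta|\ge\sqrt n\,D^{-1/4}$. Given the labels, $V_+-V_-$ has mean $pe^{\beta^2/2}(n-1)\Delta$ and variance $O(nD)$. By Chebyshev's inequality, whp $|V_+-V_-|=\Omega(\sqrt n\,D^{3/4})$. Thus $|\pi^Ty|\ge n^{-1/2-o(1)}$.

Also $\max_i\pi_i\lesssim e^{\beta\ell}/V=n^{-1+o(1)}$, so whp $|\pi^Tg|\le n^{-1/2+o(1)}$. Hence $|\pi^Tx|\ge|m|\,n^{-1/2-o(1)}$, which contradicts (15).

*Case 2: $a<\ell-u-\delta\ell$.* Put $z=(1-\delta/2)\ell$ and $z'=\delta\ell/16$. We claim that whp there is a path $k,i,j$ such that:

- $k\in C_-$ and $i,j\in C_+$;
- $Z_{ij}\ge z$ and $2z'\le Z_{ki}\le4z'$;
- every other edge at these three nodes has $Z\le z'$.

Reveal the intra-edges and their features first. By Lemma A.3, we can select $\lceil n^{\delta/2}\rceil$ disjoint edges in $C_+$ that have $Z\ge z$ and no adjacent intra-edge with $Z>z'$. Let $W_+$ contain one endpoint of each. Let $W_-$ be the set of nodes of $C_-$ that have no intra-edge with $Z>z'$. Since $De^{-z'^2/2}=o(1)$, whp $|W_-|\ge n/3$.

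Next reveal the pairs of $W_+\times W_-$ one at a time, until an edge with $Z\in[2z',4z']$ appears. The number of such edges is binomial with mean at least $n^{\delta/2-\delta^2/64-o(1)}$, so whp one appears. This determines $k,i,j$.

Each other inter-class pair at these nodes is either unrevealed or conditioned on an event of probability $1-o(1)$. The probability that one of them carries an edge with $Z>z'$ is therefore $O(De^{-z'^2/2})=o(1)$. This proves the claim.

By Lemma A.1(2) and $\kappa=O(1)$, the walk from $k$ moves to $i$ with probability $1-e^{-\Omega(\ell)}$. At each step, the walk leaves $\{i,j\}$ with probability
$$\lesssim e^{\beta(4z'-z)}\le e^{-\delta\beta\ell/4}/L.$$
Let $i^*=i$ for odd $L$ and $i^*=j$ for even $L$. The walks from $k$ and from $j$ are each at $i^*$ after $L$ steps with probability $1-e^{-\Omega(\ell)}$. So both $h_k$ and $h_j$ lie within $e^{-\Omega(\ell)}(|m|+\ell)$ of $m+g_{i^*}$.

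Since $y_k\ne y_j$, perfect classification requires
$$|m+g_{i^*}|\le e^{-\Omega(\ell)}(|m|+\ell).$$
For $|m|\le2\ell$ this has probability $o(1)$. For $|m|>2\ell$ it is impossible when $|g_{i^*}|\le\ell$ and $n$ is large. ∎
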